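# Finite termination of the critical self-adaptive step for split feasibility problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Owolabi, Taiwo, Jolaoso and Mewomo proposed a hybrid algorithm for split feasibility problems whose self-adaptive step size lies exactly at the endpoint of the usual range. We ask when this step, iterated by itself, solves $Ax\in Q$ in finitely many iterations. Let $A$ be a nonzero bounded linear operator defined on a Hilbert space, and let $Q$ range over the closed convex sets whose interior meets the range of $A$. For a Hilbert target, the iteration terminates for every $Q$ and every starting point if and only if the essential norm of $A$ is at most $\sqrt2$ times its surjection modulus. If the condition number of $A$ is at most $\sqrt2$, the number of steps is polynomial in the Slater ratio, independently of the dimension. For each larger condition number it can be exponential in the dimension at a fixed Slater ratio. For a reflexive, strictly convex and smooth target that is not isomorphic to a Hilbert space, termination characterizes the compact operators. Finally, a smaller constant in the step size, an exponent $p>2$ or a non-Hilbert domain destroys termination for some operator of rank at most two, provided the domain has dimension at least two.

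**Keywords:** split feasibility problem, self-adaptive step size, finite termination, essential norm, surjection modulus, lower bound.

**2020 MSC:** 47J25, 47A30, 65K10, 90C25.

## 1. Introduction

Consider a bounded linear operator $A:E\to F$ between real Banach spaces, and closed convex sets $C\subset E$ and $Q\subset F$. The split feasibility problem (SFP) of Censor and Elfving [5] asks for a point $x\in C$ with $Ax\in Q$. In Hilbert spaces the standard method is Byrne's CQ algorithm [4],

$$x_{n+1}=P_C\big(x_n-\mu_nA^*(I-P_Q)Ax_n\big).\tag{1.1}$$

López et al. [11] removed the need to know $\|A\|$ by taking

$$\mu_n=\rho_n\frac{\|(I-P_Q)Ax_n\|^2}{\|A^*(I-P_Q)Ax_n\|^2},\tag{1.2}$$

with $\rho_n\in(0,2)$ bounded away from both endpoints. Linear convergence of CQ algorithms under regularity assumptions was proved in [19]. Alsulami and Takahashi [1] and Suantai et al. [18] allowed a reflexive, strictly convex and smooth target. Schöpfer et al. [17] treated $p$-uniformly convex domains.

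Owolabi et al. [13] recently combined inertia, a fixed point step and a hybrid projection with the step size

$$\mu_n^{q-1}=\rho\,\frac{\|R_n\|^p}{\|A^*J_F^pR_n\|^q},\qquad \rho=\frac q{D_q}.\tag{1.3}$$

Here $R_n$ is the residual in $F$, $1/p+1/q=1$, and $D_q$ is the smoothness constant in (2.2) below. Their main theorem asserts strong convergence.

The unusual feature of (1.3) is the equality $\rho=q/D_q$. In Hilbert spaces it gives the excluded value $\rho_n=2$ of (1.2), so we call this step *critical*. The analysis in [13] passes to a strictly smaller step (see (3.17) there) and does not examine the effect of equality.

In a Hilbert space the critical step is a reflection in a hyperplane, and reflections can do more than converge.

**Theorem 1.1** (Motzkin and Schoenberg [12]). *Suppose that finitely many closed half-spaces of a Euclidean space have an intersection with non-empty interior. A point that is repeatedly reflected in the boundary of a farthest half-space enters the intersection after finitely many steps.*

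The paper [12] also treats reflection in a finite-dimensional convex body. Eremin [6] and Polyak [15] extended the relaxation method to convex inequalities. Goffin studied smaller relaxation factors [8] and slow behaviour on badly conditioned systems [9]. In infinite dimensions, the general termination results known to us lengthen the steps by a non-summable sequence.

**Theorem 1.2** (Bauschke et al. [3]; see also [10]). *Let $U$ be a cutter (a firmly quasi-nonexpansive mapping) on a Hilbert space whose fixed point set has non-empty interior. Let $\rho_n\in(0,2]$, $0<\varepsilon_n\to0$ and $\sum\rho_n\varepsilon_n=\infty$. Then the iteration*

$$x_{n+1}=x_n+\rho_n\Big(1+\frac{\varepsilon_n}{\|Ux_n-x_n\|}\Big)(Ux_n-x_n)$$

*reaches a fixed point after finitely many steps.*

These results lead us to ask how far convergence can be improved with the step (1.3) and no such lengthening. We study the problem

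$$\text{find } x\in E \text{ with } Ax\in Q,\qquad\text{where } A(E)\cap\operatorname{int}Q\ne\emptyset.\tag{1.4}$$

We iterate the critical step alone, since the full hybrid scheme can fail to terminate even when $Q$ is a ball (Example 4.1). We prove the following.

1. Between Hilbert spaces, the iteration terminates for all $Q$ and all starting points exactly when $\|A\|_e\le\sqrt2\,\gamma(A)$. Here $\|A\|_e$ is the essential norm and $\gamma(A)$ is the surjection modulus (Theorem 3.6).
2. In the same setting, the condition number $\sqrt2$ separates a dimension-free polynomial bound on the number of steps from an exponential lower bound (Theorem 3.7).
3. If $E$ is a Hilbert space and $F$ is reflexive, strictly convex, smooth and not isomorphic to a Hilbert space, the criterion is compactness of $A$ (Theorem 3.8).
4. For $\dim E\ge2$ and $0<\rho\le q/D_q$, termination for all operators of rank at most two requires that $E$ be a Hilbert space and that $p=\rho=2$ (Theorem 3.10).

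We claim no novelty for the mere fact of termination in finite dimensions. To our knowledge, the operator criteria and the threshold $\sqrt2$ are new. No convergence result of [13] is used.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $F$ is a real reflexive, strictly convex and smooth Banach space. Weak convergence is written $\rightharpoonup$. The duality mapping $J_F^p$ is determined by $\langle J_F^py,y\rangle=\|y\|^p$ and $\|J_F^py\|=\|y\|^{p-1}$. It is a bijection onto $F^*$, and we put $J_F=J_F^2$. For a non-empty closed convex set $Q\subset F$ and $\bar y\in Q$,

$$\bar y=P_Qy\iff\langle J_F(y-\bar y),y'-\bar y\rangle\le0\quad\forall y'\in Q.\tag{2.1}$$

**Definition 2.1.** The *essential norm* and the *surjection modulus* of a bounded linear operator $A:H\to F$ are

$$\|A\|_e=\inf\{\|A-K\|:K\text{ compact}\},\qquad\gamma(A)=\inf_{\|u\|=1}\|A^*u\|.$$

The operator is onto if and only if $\gamma(A)>0$. In that case its *condition number* is $\kappa(A)=\|A\|/\gamma(A)$.

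**Lemma 2.2.** *Let $F$ be a Hilbert space. If $b_n\rightharpoonup0$, then $\limsup\|A^*b_n\|\le\|A\|_e\limsup\|b_n\|$. If $\|A\|_e>0$, there is an orthonormal sequence with $\|A^*b_n\|\to\|A\|_e$.*

*Proof.* Compact operators map weakly null sequences to norm null sequences, which gives the inequality. On every closed subspace of finite codimension, $A^*$ has norm at least $\|A\|_e$. So we may choose a unit vector $b_n$, orthogonal to its predecessors, with $\|A^*b_n\|>\|A\|_e-1/n$. □

**Lemma 2.3** ([2, Lemma 2.2]). *For a unit vector $b\in\mathbb R^\nu$ and $0\le t<1$, the cap $\{b':\langle b',b\rangle\ge t\}$ has normalized measure at most $\exp(-\nu t^2/2)$ on the unit sphere.*

**Lemma 2.4** ([20]). *Let $E$ be $p$-uniformly convex and uniformly smooth, with $p\ge2$. There are constants $D_q,c_E>0$ such that*

$$\|\varphi-\psi\|^q\le\|\varphi\|^q-q\langle\psi,J_{E^*}^q\varphi\rangle+D_q\|\psi\|^q\qquad(\varphi,\psi\in E^*),\tag{2.2}$$

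$$c_E\|x-y\|^p\le\tfrac1q\|x\|^p-\langle J_E^px,y\rangle+\tfrac1p\|y\|^p\le\langle J_E^px-J_E^py,x-y\rangle\qquad(x,y\in E).\tag{2.3}$$

## 3. Main results

Let $A:H\to F$ be a nonzero bounded linear operator. We call a closed convex set $Q\subset F$ *admissible* if it contains a closed ball with centre $Az$ and radius $r>0$, for some $z\in H$.

**Algorithm 3.1.** *Let $Q$ be admissible and $x_1\in H$. If $Ax_n\in Q$, stop. Otherwise put*

$$x_{n+1}=x_n-\frac{2\|(I-P_Q)Ax_n\|^2}{\|A^*J_F(I-P_Q)Ax_n\|^2}\,A^*J_F(I-P_Q)Ax_n.\tag{3.1}$$

Let $N\le\infty$ be the number of steps performed. We say that $A$ has the *termination property* if $N<\infty$ for every admissible $Q$ and every $x_1$. The *Slater ratio* is

$$L=\max\{1,\ \|A\|\,\|x_1-z\|/r\}.$$

Dividing $A$, $Q$ and $r$ by $\|A\|$ changes neither the iterates nor $L$. We therefore assume $\|A\|=1$ in Lemmas 3.2–3.5 and in the proofs of Theorems 3.6–3.8.

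For each step performed, write

$$y_n=P_QAx_n,\quad d_n=\|Ax_n-y_n\|,\quad v_n=\frac{Ax_n-y_n}{d_n},\quad u_n=J_Fv_n,$$

$$g_n=A^*u_n,\quad s_n=\|g_n\|^2\le1,\quad t_n=\frac{2d_n}{s_n},\quad\tau_n=\sum_{k\ge n}t_k.$$

Then (3.1) reads $x_{n+1}=x_n-t_ng_n$. The first lemma is a quantitative form of Raik's finite length argument [16].

**Lemma 3.2.** *We have $g_n\neq0$ at every step. Moreover:*

*(i) $\tau_1\le L^2r/2$ and $\tau_{m+k}\le\exp(-k/L^2)\,\tau_m$;*

*(ii) the point $\bar x=x_1-\sum_kt_kg_k$ satisfies $\|\bar x-z\|\le Lr$ and $\langle g_j,\bar x-z\rangle\ge r-\tau_j$;*

*(iii) $\langle u_j,y_k-A\bar x\rangle\le\tau_j$ for all steps $j,k$.*

*Proof.* Put $\ell_k(x)=\langle u_k,Ax-y_k\rangle=d_k+\langle g_k,x-x_k\rangle$. By (2.1),

$$\ell_k(x)\le\operatorname{dist}(Ax,Q)\quad\text{and}\quad\ell_k(z)\le-r.$$

Since $\ell_k(x_k)>0$, it follows that $g_k\ne0$. Expanding the square gives

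$$\|x_{k+1}-x\|^2=\|x_k-x\|^2+2t_k\ell_k(x)\qquad(x\in H).\tag{3.2}$$

With $x=z$ we obtain $\|x_k-z\|\le Lr$ and $2r\tau_1\le L^2r^2$.

Next take $x=(1-\theta)x_m+\theta z$ with $\theta=2d_m/(r+2d_m)$. For every $k$,

$$\ell_k(x)\le(1-\theta)d_m-\theta r=-\theta r/2.$$

Summing (3.2) over $k\ge m$ gives $\theta r\tau_m\le\theta^2L^2r^2$. Hence $\tau_m\le2L^2d_m\le L^2t_m$, so $\tau_{m+1}\le(1-L^{-2})\tau_m$. This proves (i).

Finally, $\|\bar x-x_j\|\le\tau_j$ implies $\ell_j(\bar x)\ge-\tau_j$. Now (ii) follows from $\langle g_j,\bar x-z\rangle=\ell_j(\bar x)-\ell_j(z)$. Assertion (iii) follows from (2.1) and the identity $\langle u_j,y_k-A\bar x\rangle=\langle u_j,y_k-y_j\rangle-\ell_j(\bar x)$. □

When $F$ is a Hilbert space, $u_k=v_k$. In that case put $S=AA^*$, $\gamma=\gamma(A)$ and $V_k=\sum_{j\ge k}t_ju_j$. Then $\|V_k\|\le\tau_k$ and $x_k-\bar x=A^*V_k$, so

$$\pi_k:=y_k-A\bar x=SV_k-d_ku_k=SV_k-\frac{s_k}2(V_k-V_{k+1}).\tag{3.3}$$

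Trivially $s_k\ge\gamma^2$. The next lemma, which is the source of the constant $\sqrt2$, shows that a long run contains a long stretch on which this bound nearly doubles. Its counting argument uses the descent step of Gilbert's minimum norm algorithm [7].

**Lemma 3.3.** *Let $F$ be a Hilbert space, $0<\omega\le\gamma^2$ and $K\in\mathbb N$. Put*

$$\eta=\frac\omega{8L^2},\qquad M=\Big\lceil\frac2{\omega\eta}\Big\rceil,\qquad\Lambda=K+M+\Big\lceil L^2\log\frac2\eta\Big\rceil.$$

*If $N\ge\Lambda\big(2(M+1)/\eta+3\big)$, there is an index $m>K$ with $m+K\le N$ such that:*

*(i) $s_k>2\gamma^2-2\omega$ for $m\le k\le m+K$;*

*(ii) some $w$ with $\|w\|\le1$ satisfies $\langle w,\pi_m\rangle\le\eta\tau_m/2$ and $\langle w,u_k\rangle\ge1/(8L^2)$ for all $k\ge m$.*

*Proof.* Put $c=\gamma^2-\omega\ge0$. For $0\le i\le M$ let $\lambda_i=i/M$ and

$$G_i=(1-\lambda_i)I+\lambda_i(S-cI).$$

Then $\omega I\le G_i\le I$ and $\|G_i-G_{i-1}\|\le1/M$.

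*Step 1: choice of $m$.* For $1\le a\le a_0:=\lfloor2(M+1)/\eta\rfloor+2$, put $m_a=a\Lambda+1\le N$. Let $W_a$ be the closed convex hull of $\{u_j:j\ge m_a\}$.

For $j>\Lambda$, Lemma 3.2 gives $\tau_j\le r/2$ and hence $\langle u_j,A(\bar x-z)\rangle\ge r/2$. Therefore $1/(2L)\le\|w\|\le1$ on each $W_a$. Let $w_{a,i}$ minimize $\langle G_iw,w\rangle$ on $W_a$, and let $\Psi_{a,i}$ be the minimum. Then $2\eta\le\Psi_{a,i}\le1$, and $\Psi_{a,i}$ is nondecreasing in $a$.

Call a pair $(a,i)$ with $a<a_0$ *bad* if

$$\langle G_iw_{a+1,i},u_k\rangle<\tfrac12\Psi_{a+1,i}\quad\text{for some }k\ge m_a.$$

In that case write $\Psi=\Psi_{a+1,i}$ and $\theta=\Psi/2$. Testing with the point $(1-\theta)w_{a+1,i}+\theta u_k\in W_a$ gives

$$\Psi_{a,i}\le(1-\theta)^2\Psi+\theta(1-\theta)\Psi+\theta^2=\Psi-\Psi^2/4.$$

Thus $1/\Psi_{a,i}\ge1/\Psi_{a+1,i}+1/4$. For each $i$ there are consequently at most $2/\eta$ bad pairs.

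Since $a_0-1>2(M+1)/\eta$, some $a<a_0$ belongs to no bad pair. Fix it, and put $m=m_a$ and $w_i=w_{a+1,i}$. For $m\le k\le m+K+M$, the choice of $a$ and Lemma 3.2 give

$$\langle w_i,G_iV_k\rangle\ge\eta\tau_k,\qquad\langle w_i,\pi_k\rangle\le\tau_{m+\Lambda}\le\frac\eta2\tau_k.\tag{3.4}$$

Also $\langle w_0,u_k\rangle\ge\|w_0\|^2/2\ge1/(8L^2)$ for all $k\ge m$. So (ii) holds with $w=w_0$.

*Step 2: deformation from $I$ to $S-cI$.* The vectors $w_i$ and $w_{i-1}$ are minimizers over the same convex set. Adding their variational inequalities yields

$$\omega\|w_i-w_{i-1}\|^2\le\langle(G_{i-1}-G_i)w_{i-1},w_i-w_{i-1}\rangle.$$

Hence

$$\|w_i-w_{i-1}\|\le\frac1{\omega M}\le\frac\eta2.\tag{3.5}$$

By (3.4), $\langle w_i,G_iV_k-\lambda_i\pi_k\rangle\ge\eta\tau_k/2$ for $m\le k\le m+K+M$. In view of (3.3), this says that

$$\Big[1-\lambda_i+\lambda_i\Big(\frac{s_k}2-c\Big)\Big]\langle w_i,V_k\rangle\ge\frac\eta2\tau_k+\frac{\lambda_is_k}2\langle w_i,V_{k+1}\rangle.\tag{3.6}$$

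We prove by induction on $i$ that

$$\langle w_i,V_k\rangle\ge\frac\eta2\tau_k\qquad(m\le k\le m+K+M-i).\tag{3.7}$$

The case $i=0$ follows from (3.4). Suppose that (3.7) holds for $i-1$, and let $m\le k\le m+K+M-i$. By (3.5), both $\langle w_i,V_k\rangle$ and $\langle w_i,V_{k+1}\rangle$ are nonnegative. The right side of (3.6) is then at least $\eta\tau_k/2>0$, so the bracket is positive. The bracket is also at most $1$, which gives (3.7).

For $i=M$ the bracket equals $s_k/2-c$, and its positivity is assertion (i). □

The following construction supplies the lower bounds for Algorithm 3.1.

**Lemma 3.4.** *Let $N_0\le\infty$ and $\varepsilon,\xi\in(0,1]$. Let $e\in H$ and $u_n\in F^*$ $(1\le n\le N_0)$ be unit vectors, and put $v_n=J_F^{-1}u_n$ and $g_n=A^*u_n$. Suppose that*

$$\langle g_n,e\rangle\ge\varepsilon\ \text{ for all }n,\qquad\frac{2\langle g_j,g_n\rangle}{\|g_n\|^2}-\langle u_j,v_n\rangle\le-\xi\ \text{ for }n<j.\tag{3.8}$$

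*Then there is an intersection $Q$ of $N_0$ closed half-spaces, containing the ball with centre $-Ae$ and radius $\varepsilon/2$, for which Algorithm 3.1 makes at least $N_0$ steps from $x_1=0$.*

*Proof.* Put $\theta=\xi\varepsilon^2/8$ and define

$$d_n=\theta^n,\quad t_n=\frac{2d_n}{\|g_n\|^2},\quad x_{n+1}=x_n-t_ng_n,\quad y_n=Ax_n-d_nv_n,$$

$$Q=\{y:\langle u_j,y-y_j\rangle\le0\ \text{ for all }j\}.$$

Since $\|x_{k+1}-x_k\|\le2d_k/\varepsilon$, for $0\le n<j$ we have

$$\|y_j-Ax_{n+1}\|\le\frac2\varepsilon\sum_{k>n}\theta^k\le\frac{\xi\varepsilon}2\theta^n.\tag{3.9}$$

The case $n=0$ gives $\|y_j\|\le\varepsilon/2$. Together with $\langle u_j,-Ae\rangle\le-\varepsilon$, this shows that $Q$ contains the stated ball.

Now let $1\le n<j$. From $y_n-Ax_{n+1}=t_nAg_n-d_nv_n$, (3.8) and (3.9), we get

$$\langle u_j,y_n-y_j\rangle\le-\xi d_n+\tfrac12\xi d_n<0,\qquad\langle u_n,y_j-y_n\rangle\le\tfrac12d_n-d_n<0.$$

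Thus every $y_n$ lies in $Q$, and (2.1) gives $P_QAx_n=y_n\ne Ax_n$. The points $x_n$ are therefore the iterates of the algorithm. □

**Lemma 3.5.** *Let $u_n\in F^*$ be unit vectors with $u_n\rightharpoonup u$ and $A^*u\ne0$. If*

$$\limsup_{n\to\infty}\Big(\frac{2\|A^*u\|^2}{\|A^*u_n\|^2}-\langle u,J_F^{-1}u_n\rangle\Big)<0,\tag{3.10}$$

*then $A$ does not have the termination property.*

*Proof.* Take $e=A^*u/\|A^*u\|$ and $\varepsilon=\|A^*u\|/2$. The first condition in (3.8) holds for large $n$. As $j\to\infty$, the left side of the second condition tends to

$$\frac{2\langle A^*u,g_n\rangle}{\|g_n\|^2}-\langle u,v_n\rangle.$$

By (3.10), this is at most $-2\xi$ for some $\xi\in(0,1]$ and all large $n$. We can therefore choose recursively a subsequence satisfying (3.8), and apply Lemma 3.4 with $N_0=\infty$. □

We can now prove the main theorem.

**Theorem 3.6.** *A nonzero bounded linear operator $A$ between real Hilbert spaces has the termination property if and only if*

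$$\|A\|_e\le\sqrt2\,\gamma(A).\tag{3.11}$$

*Proof.* *Sufficiency.* Assume (3.11), and suppose that $N=\infty$. There are indices $m_i\to\infty$ with

$$\liminf_{i\to\infty}s_{m_i+k}\ge2\gamma^2\qquad\text{for every }k\ge0.$$

This is trivial if $\gamma=0$. Otherwise it follows from Lemma 3.3 with $K=i$ and $\omega=\gamma^2/i$.

Passing to a diagonal subsequence, we may assume that for every $k\ge0$,

$$u_{m_i+k}\rightharpoonup\hat u_k,\qquad s_{m_i+k}\to\hat s_k\ge2\gamma^2,\qquad t_{m_i+k}/\tau_{m_i}\to\hat t_k.$$

The uniform tail bound in Lemma 3.2(i) gives

$$\sum_{k\ge0}\hat t_k=1,\qquad V_{m_i+k}/\tau_{m_i}\rightharpoonup\hat V_k:=\sum_{j\ge k}\hat t_j\hat u_j.$$

By Lemma 3.2(ii), $\langle A^*\hat u_k,\bar x-z\rangle\ge r$ for every $k$. Hence $A^*\hat V_0\ne0$.

Fix $n$, and let $j=m_i+k\to\infty$ in Lemma 3.2(iii). This gives $\langle\hat u_k,\pi_n\rangle\le0$ for every $n$. Now take $n=m_i+k$, divide by $\tau_{m_i}$ and use (3.3). In the limit,

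$$\langle\hat u_k,S\hat V_k\rangle\le\tfrac12\hat t_k\hat s_k\|\hat u_k\|^2.\tag{3.12}$$

The vectors $u_{m_i+k}-\hat u_k$ are weakly null, and their squared norms tend to $1-\|\hat u_k\|^2$. Lemma 2.2 and the inequalities $\|A\|_e^2\le2\gamma^2\le\hat s_k$ give

$$\hat s_k\le\|A^*\hat u_k\|^2+\hat s_k\big(1-\|\hat u_k\|^2\big).$$

That is, $\hat s_k\|\hat u_k\|^2\le\|A^*\hat u_k\|^2$. Combining this with (3.12), we find

$$\|A^*\hat V_{k+1}\|^2-\|A^*\hat V_k\|^2=\hat t_k^2\|A^*\hat u_k\|^2-2\hat t_k\langle\hat u_k,S\hat V_k\rangle\ge0.$$

This is impossible, because $A^*\hat V_0\neq0$ and $\hat V_k\to0$.

*Necessity.* Suppose that $\beta:=\|A\|_e^2>2\gamma^2$. Since $A^*\neq0$, the unit vectors outside $\ker A^*$ are dense in the unit sphere. So there is a unit vector $a$ with $0<\alpha:=\|A^*a\|^2<\beta/2$.

Let $\{b_n\}$ be the orthonormal sequence of Lemma 2.2. For $\delta>0$,

$$u_n:=\frac{\delta a+b_n}{\|\delta a+b_n\|}\rightharpoonup\frac{\delta a}{\sqrt{1+\delta^2}}.$$

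The expression in (3.10) converges to

$$\delta^2\Big(\frac{2\alpha}{\delta^2\alpha+\beta}-\frac1{1+\delta^2}\Big),$$

which is negative for small $\delta$. Lemma 3.5 completes the proof. □

Every matrix satisfies (3.11). In finite dimensions the constant $\sqrt2$ reappears in the number of steps.

**Theorem 3.7.** *(i) There is an absolute constant $c_0$ such that $N\le c_0L^{26}$ whenever $F$ is a Hilbert space and $A$ is onto with $\kappa(A)\le\sqrt2$.*

*(ii) For every $\kappa>\sqrt2$ there are $c_\kappa,L_\kappa>0$ with the following property. For each $\nu\ge1$, let $A=\operatorname{diag}(1/\kappa,1,\dots,1)$ act on $\mathbb R^{1+\nu}$. Then there are an admissible polyhedron $Q$ and a starting point with Slater ratio $L_\kappa$ for which $N\ge\exp(c_\kappa\nu)$.*

*Proof.* (i) Here $\gamma^2\ge1/2$. In Lemma 3.3 take

$$\omega=2^{-13}L^{-4},\qquad K=\lceil L^2\log(64L^2)\rceil.$$

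Then $1/\eta=O(L^6)$ and $M,\Lambda=O(L^{10})$, so the threshold for $N$ in that lemma is $O(L^{26})$.

Suppose that $N$ reaches this threshold, and take $m$ and $w$ from the lemma. Since $0\le I-S\le I$,

$$\|(I-S)u_k\|^2\le1-s_k<2\omega\qquad(m\le k\le m+K).$$

Consequently

$$\|(I-S)V_m\|\le\sqrt{2\omega}\,\tau_m+\tau_{m+K}\le\frac{\tau_m}{32L^2}.$$

We have $\pi_m=(V_m-d_mu_m)-(I-S)V_m$ and $d_m\le t_m/2$. Hence

$$\langle w,\pi_m\rangle\ge\frac{\tau_m-d_m}{8L^2}-\frac{\tau_m}{32L^2}\ge\frac{\tau_m}{32L^2}>\frac\eta2\tau_m.$$

This contradicts Lemma 3.3(ii).

(ii) Put $\alpha=\kappa^{-2}<1/2$, $\delta=\sqrt{1/2-\alpha}$ and $s=1-\delta^2(1-\alpha)$. Then $1\ge s\ge1/2+\alpha>2\alpha$, so

$$\xi:=\tfrac12\delta^2(1-2\alpha/s)>0.$$

Let $b_1,\dots,b_{N_0}$ be a maximal family of unit vectors in $\mathbb R^\nu$ with pairwise inner products at most $\xi/3$. By maximality, the caps $\{b:\langle b,b_n\rangle\ge\xi/3\}$ cover the sphere. Lemma 2.3 gives $N_0\ge\exp(\nu\xi^2/18)$.

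Let $u_n=(\delta,\sqrt{1-\delta^2}\,b_n)$ and $e=(1,0,\dots,0)$. Then $\|g_n\|^2=s$ and $\langle g_n,e\rangle=\delta/\kappa$. For $n<j$,

$$\frac{2\langle g_j,g_n\rangle}s-\langle u_j,u_n\rangle=-2\xi+(1-\delta^2)\Big(\frac2s-1\Big)\langle b_j,b_n\rangle\le-\xi,$$

because the coefficient of $\langle b_j,b_n\rangle$ lies in $(0,3]$. Lemma 3.4 now gives the result with $c_\kappa=\xi^2/18$ and $L_\kappa=2\kappa/\delta$. □

The polyhedra in (ii) have exponentially many faces. The bound counts projections onto $Q$ as a function of the dimension, not of the length of a description of $Q$.

We turn to the Banach targets considered in [1, 18].

**Theorem 3.8.** *Let $F$ be reflexive, strictly convex and smooth, and let $A:H\to F$ be nonzero, bounded and linear.*

*(i) If $A$ is compact, it has the termination property.*

*(ii) If $A$ is neither compact nor onto, it does not have the termination property.*

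*In particular, if $F$ is not isomorphic to a Hilbert space, then $A$ has the termination property if and only if it is compact.*

*Proof.* (i) Suppose that $N=\infty$. Since $A^*$ is compact, we can choose $m_i\to\infty$ so that, for every $k\ge0$, $g_{m_i+k}\to\hat g_k$ in norm and $t_{m_i+k}/\tau_{m_i}\to\hat t_k$. By Lemma 3.2(i) and (ii),

$$(x_{m_i+k}-\bar x)/\tau_{m_i}\to X_k:=\sum_{j\ge k}\hat t_j\hat g_j,\qquad\langle X_0,\bar x-z\rangle\ge r.$$

Lemma 3.2(iii) gives $\langle g_j,x_n-\bar x\rangle\le d_n+\tau_j$. Hence $\langle\hat g_k,x_n-\bar x\rangle\le d_n=t_n\|g_n\|^2/2$ for every $n$. Taking $n=m_i+k$ and dividing by $\tau_{m_i}$, we obtain

$$\langle\hat g_k,X_k\rangle\le\tfrac12\hat t_k\|\hat g_k\|^2.$$

Therefore $\|X_{k+1}\|\ge\|X_k\|$ for all $k$. This is impossible, since $X_0\ne0$ and $X_k\to0$.

(ii) The space $F^*$ is reflexive and $A^*$ is not compact. So there are $b_n\rightharpoonup0$ with $\|b_n\|\le1$ and $\|A^*b_n\|\to b>0$. Since $\gamma(A)=0$ and $A^*\ne0$, there is $a\in F^*$ with $\|a\|=3$ and $0<\|A^*a\|<b/2$.

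We may assume that $h_n:=\|a+b_n\|\to h\ge2$. Then $u_n:=(a+b_n)/h_n\rightharpoonup a/h$. With $v_n=J_F^{-1}u_n$, we have

$$\langle a,v_n\rangle=h_n-\langle b_n,v_n\rangle\ge h_n-1.$$

The upper limit in (3.10) is therefore at most

$$\frac{2\|A^*a\|^2}{\|A^*a\|^2+b^2}-\frac{h-1}h<\frac25-\frac12<0,$$

and Lemma 3.5 applies.

For the last assertion, note that if $A$ is onto, then $F$ is isomorphic to the Hilbert space $(\ker A)^\perp$. □

**Corollary 3.9.** *If $1<s<2$, every nonzero bounded linear operator $\ell_2\to\ell_s$ has the termination property. If $2<s<\infty$, the inclusion $\ell_2\to\ell_s$ does not have it.*

*Proof.* For $s<2$, every bounded linear operator $\ell_2\to\ell_s$ is compact by Pitt's theorem [14]. For $s>2$, the inclusion is neither compact nor onto. □

It remains to show that the Hilbert domain and the critical constant are both needed. Let $E$ be as in Lemma 2.4 and let $0<\rho\le q/D_q$. Consider

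$$J_E^px_{n+1}=J_E^px_n-\mu_nA^*J_F^pR_n,\qquad R_n=(I-P_Q)Ax_n,\qquad\mu_n^{q-1}=\frac{\rho\|R_n\|^p}{\|A^*J_F^pR_n\|^q}.\tag{3.13}$$

The proof below adapts the narrow wedge obstruction familiar from the Euclidean relaxation method [8, 12].

**Theorem 3.10.** *Let $E$ be $p$-uniformly convex and uniformly smooth, with $\dim E\ge2$, and let $0<\rho\le q/D_q$. Unless $E$ is a Hilbert space and $p=\rho=2$, there are a bounded linear surjection $A$ onto a Euclidean space of dimension at most two, a polyhedron $Q$ with non-empty interior, and a starting point for which (3.13) never reaches $A^{-1}(Q)$.*

*Proof.* Fix a unit vector $e$ and put $\varphi=J_E^pe$.

*Case 1: $p>2$ or $\rho<1$.* Take $A=\varphi$ and $Q=(-\infty,1]$. If $x_n=a_ne$ with $a_n>1$, then

$$J_E^px_{n+1}=\big(a_n^{p-1}-\rho^{p-1}(a_n-1)^{p-1}\big)\varphi.$$

Since $a^{p-1}\ge1+(p-1)(a-1)$, the coefficient exceeds $1$ whenever $a_n-1$ is small. Thus $x_{n+1}=a_{n+1}e$ with $1<a_{n+1}<a_n$. For $a_1>1$ close to $1$, the iteration never stops.

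*Case 2: $p=2$ and $\rho\ge2$.* Taking the first vector in (2.2) to be zero gives $D_2\ge1$. So $D_2=1$ and $\rho=2$. Adding (2.2) for two opposite increments gives one half of the parallelogram law in $E^*$. Applying that inequality to the sum and the difference gives the other half. Hence $E$ is a Hilbert space, which is the excluded case.

*Case 3: $p=2$ and $1\le\rho<2$.* Write $J=J_E$. It is continuous, and $J^{-1}$ is Lipschitz by (2.3). Choose a unit functional $\psi$ with $\psi(e)=0$. For small $\varepsilon>0$ put

$$Ax=\big(\varphi(x),\tfrac\varepsilon2\psi(x)\big),\qquad Q=\{(y^1,y^2):|y^1-1|+2y^2\le0\}.$$

Then $A$ is onto and $Ae\in Q$. Let $\Delta(x)=\frac12\|x\|^2-\langle Jx,e\rangle+\frac12$. From (2.1) and (2.2),

$$\Delta(x_{n+1})\le\Delta(x_n)-\mu_n\|R_n\|^2(1-\rho D_2/2)\le\Delta(x_n).$$

By (2.3), if $x_1$ is sufficiently close to $e$, all iterates satisfy $\|x_n-e\|\le\varepsilon$ and $\|Jx_n-\varphi\|\le\varepsilon$.

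Put $\alpha_n=\varphi(x_n)-1$, $\beta_n=\psi(x_n)$ and $Z=3/(2-\rho)$. We show that the conditions

$$\beta_n>0,\qquad\zeta_n:=\frac{|\alpha_n|}{\varepsilon\beta_n}\in\big[\tfrac12,Z\big]\tag{3.14}$$

are preserved. They imply $Ax_n\notin Q$, and they can be met by points $x_1$ arbitrarily close to $e$.

Assume (3.14). Put $\sigma=\operatorname{sign}\alpha_n$ and $h=|\alpha_n|+\varepsilon\beta_n\le(Z+1)\varepsilon\beta_n$. Since $|\alpha_n|>\varepsilon\beta_n/4$, the projection of $Ax_n$ lies on the edge of $Q$ with normal $(\sigma,2)$. Thus

$$Jx_{n+1}=Jx_n-\rho h\frac{\sigma\varphi+\varepsilon\psi}{\|\sigma\varphi+\varepsilon\psi\|^2}=(1-\sigma\rho h)Jx_n+O(\varepsilon h),$$

where the implied constants depend only on $E$ and $\rho$. Since $J^{-1}$ is homogeneous and Lipschitz,

$$x_{n+1}=(1-\sigma\rho h)x_n+O(\varepsilon h)=x_n-\sigma\rho he+O(\varepsilon h).$$

Applying $\psi$ and $\varphi$, we obtain

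$$\beta_{n+1}=\beta_n\big(1+O(\varepsilon^2)\big),\qquad\zeta_{n+1}=(\rho-1)\zeta_n+\rho+O(\varepsilon).$$

The number $(\rho-1)\zeta_n+\rho$ lies in $[1,Z-1]$. So (3.14) persists when $\varepsilon$ is small enough. □

## 4. Examples

The two examples below are exact and involve no numerical computation.

**Example 4.1.** Let $H=F=L^2[1,b]$ with $b>1$, and let $(Ax)(t)=\sqrt t\,x(t)$. Then $\gamma(A)=1$ and $\|A\|_e=\sqrt b$. By Theorem 3.6, $A$ has the termination property if and only if $b\le2$.

Take $b=2$, let $Q$ be the unit ball and put $\Gamma=A^{-1}(Q)$. Consider the hybrid method [13, Algorithm 3.8] with $C=H$, $T=I$, $B=\partial i_Q$, $x_0=x_1\equiv1$ and arbitrary inertial parameters. For every $w$, the function $A^*(I-P_Q)Aw$ is a scalar multiple of $t\,w(t)$. Projecting $x_1$ onto an intersection of two half-spaces adds a linear combination of their normals. By induction, every hybrid iterate $x_n$ is a polynomial in $t$.

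The half-spaces used by that method contain $\Gamma$, by (3.2) and induction. So $x_n\in\Gamma$ would force $x_n=P_\Gamma x_1$. The Lagrange multiplier rule gives $(P_\Gamma x_1)(t)=1/(1+\lambda t)$ for some $\lambda>0$, which is not a polynomial. Thus no hybrid iterate $x_n$ is feasible. Algorithm 3.1, with the same step size, stops at a solution, although not necessarily at the nearest one.

**Example 4.2.** Let $A=\operatorname{diag}(a,1,1,\dots)$ on $\ell_2$, with $a>0$ and standard basis $e_0,e_1,\dots$. Then $\|A\|_e=1$ and $\gamma(A)=\min\{a,1\}$. The termination property holds exactly when $a\ge1/\sqrt2$. One singular value of the identity may therefore be increased without limit, whereas decreasing it below $1/\sqrt2$ destroys termination.

For $a=1/2$, the vectors $u_n=(e_0+\sqrt3\,e_n)/2$ satisfy (3.8) with $e=e_0$, $\varepsilon=1/4$ and $\xi=5/52$. Lemma 3.4 then gives an explicit infinite run for an operator of condition number $2$.

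By contrast, the integral operator with kernel $\exp(-st)$ on $L^2[0,2\pi]$, used in [13, Example 4.2], is compact. It has the termination property even though it has no bounded inverse.

## 5. Conclusion

For problem (1.4) with a Hilbert domain, the critical step of [13], iterated alone, can improve convergence to finite termination. With a Hilbert target this happens for all admissible sets and starting points exactly when $\|A\|_e\le\sqrt2\,\gamma(A)$. The same constant is the largest condition number that allows a dimension-free bound on the number of steps. With a reflexive, strictly convex and smooth target not isomorphic to a Hilbert space, the criterion is compactness. Theorem 3.10 shows that these criteria do not extend to smaller constants in the step size or to the other domains considered in [13].

We have not optimized the exponent $26$, and we have not treated an additional constraint $C$ or fixed point mapping $T$. The termination property also remains undecided for non-compact surjections onto a non-Euclidean renorming of a Hilbert space.
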